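# Ordinal Decision-Making without the Lifting Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Fargier and Prade proved that Savage-like postulates, rational monotony and a lifting axiom force acts to be compared by a necessity ordering. This paper replaces lifting by invariance under a common increasing relabelling of consequences. It replaces rational monotony by a restricted transitivity axiom, which follows from their axioms and also from Savage's. With finitely many states and at least five levels of consequences, the non-null states then form a unique hierarchy of neutral, pessimistic and optimistic blocks, with a possible veto in two-state blocks. The hierarchy and a likelihood relation in each non-neutral block decide every comparison, except for explicitly described ties. Four levels do not suffice. The necessity rule is the case where all blocks are neutral, while the other cases allow cautious decisions and qualitative probabilities. With infinitely many levels and finite cancellation, ties are classified too: the complete invariant preferences that respect the ordering of consequences are exactly those built from pessimistic and optimistic layers of probabilities.

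## 1 INTRODUCTION

Let S be a finite set of states and X a set of consequences. Acts are the elements of $X^S$. Dubois, Fargier and Prade (1997) studied preferences on acts that use no common scale for uncertainty and utility. Their lifting axiom L makes f at least as good as g when the event [f ≥ g] is at least as likely as [g ≥ f]. Their main theorem states that L, rational monotony (RM), a unanimity axiom (U) and variants of Savage's first five postulates leave only one rule,

$$f\ge g \iff N([f\ge g])\ge N([g\ge f]),$$

where N is a necessity measure. This rule is never cautious, and they asked whether L could be replaced so as to allow cautious and decisive behaviour.

The closest later results derive lifting from the requirement that only the comparisons of f(s) with g(s), state by state, should matter (Fargier and Perny, 1999; Dubois, Fargier, Prade and Perny, 2002; Dubois, Fargier and Perny, 2003). They also treat lifting without RM, which leads to families of possibility orderings and is not pursued here. Bouyssou and Pirlot (2008) characterize lifting within a general nontransitive model, and the transitive case goes back to Fishburn (1975). Statewise invariance is essentially equivalent to lifting, and Fargier and Perny left its relaxation for further work.

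Ordinality demands less, since a ranking of X also allows f(s) to be compared with g(t). The corresponding axiom is known in social choice as ordinal level comparability. With transitivity, separability, strict dominance and *symmetry between all states*, it yields leximin and leximax (d'Aspremont and Gevers, 1977; see also Maskin, 1979). Symmetry, however, excludes any information about which states are more likely.

We assume neither symmetry nor transitivity of indifference. Sections 2 and 3 describe a family of rules, and Section 4 derives it from axioms (Theorem 1). Section 5 obtains the 1997 theorem as a special case. Section 6 shows that the ordering of events does not settle the remaining ties, and classifies them under a cancellation axiom (Theorem 2).

## 2 FROM A HIERARCHY OF STATES TO AN ORDERING OF ACTS

In this section X is completely preordered. Indifferent consequences are identified and called *levels*, and there are at least two. We write f ⊒ g when f(s) ≥ g(s) for all s. The statewise minimum and maximum are f∧g and f∨g.

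**Definition.** A *likelihood relation* on K ⊆ S is a strict partial order ≻ on the subsets of K such that:

- (i) F ≻ G iff F∖G ≻ G∖F;
- (ii) A ≻ ∅ whenever A ≠ ∅;
- (iii) if A ≻ B and A∩B = ∅, then A ≻ C or C ≻ B for every C ⊆ K.

Examples are strict inclusion, the strict part of a qualitative probability without null states, and the relation Π(F∖G) > Π(G∖F) for a positive possibility measure Π.

**Definition.** A *scheme* is a nonempty sequence $K_1,\dots,K_r$ of disjoint nonempty sets of states, called *blocks*, with the following data.

- Each block has an *attitude*: neutral, pessimistic or optimistic. Singletons are neutral.
- Each non-neutral block has a likelihood relation ≻.
- A non-neutral block with exactly two states s, t may give a *veto* to one of them, say s. In that case {t} ≻ {s} is excluded.

Suppose that f and g differ on a non-neutral block K. Consider their values in the states of K where they differ. If K is pessimistic, let x be the lowest of these values and put

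$$A=\{s\in K: g(s)=x<f(s)\},\qquad B=\{s\in K: f(s)=x<g(s)\}.$$

If K is optimistic, let x be the highest and put

$$A=\{s\in K: f(s)=x>g(s)\},\qquad B=\{s\in K: g(s)=x>f(s)\}.$$

We call (A,B) the *front* of (f,g) in K.

**Definition (hierarchical rule).** Acts that agree on all blocks are indifferent. Otherwise, let K be the first block on which f and g differ.

- If K is neutral, f > g iff f ⊒ g on K.
- If K is not neutral, f > g iff A ≻ B and, when a state s of K has a veto, f(s) ≥ g(s).

We put f ≥ g iff not g > f. The pair (f,g) is *tied* if K is not neutral and neither A ≻ B nor B ≻ A holds.

By (ii), both A and B are nonempty in a tied pair. So a tie requires f(t) = g(s) for two distinct states s and t.

Some of these rules are known. Suppose all blocks are neutral, and let Π come from a distribution that is positive and constant on each block, strictly decreasing along the blocks, and zero elsewhere. Then f > g iff Π([f > g]) > Π([g > f]), which is the necessity rule. One pessimistic or optimistic block with strict inclusion and no veto gives the discrimin or discrimax ordering (Dubois, Fargier and Prade, 1996; see Fortemps and Pirlot, 2004, for an axiomatization of discrimin). If S is a single non-neutral block without veto, bets on events are ranked by ≻ itself. Hence every qualitative probability without null states can occur.

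## 3 PROPERTIES OF HIERARCHICAL RULES

Let ≥ be a relation on $X^S$, with strict part > and indifference ∼. Consequences are compared as constant acts. An event is *null* if any two acts that agree outside it are indifferent. The *pattern* of (f,g) records all pairwise comparisons among the 2|S| consequences f(s), g(s).

- **P1′.** ≥ is complete and > is transitive.
- **P2.** The comparison of two acts is unchanged when their common values on an event are replaced by other common values.
- **P3.** Conditionally on a non-null event, x is at least as good as y iff x ≥ y.
- **P5″.** There are five consequences $x_0<x_1<x_2<x_3<x_4$.
- **LI (level invariance).** Pairs with the same pattern are ranked in the same way.
- **RT (restricted transitivity).** Suppose that h is in no state worse than both f and g, or that h is in no state better than both. Then f > g implies f > h or h > g.

Savage's P1, which makes ≥ a complete preorder, implies RT. Axiom LI implies his P4, which says that comparisons of bets do not depend on the prizes.

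The *dual* of ≥ is obtained by reversing the preference on acts, and hence on X. Duality preserves the axioms and exchanges the two cases of RT. On hierarchical rules it exchanges pessimism and optimism and keeps the other data.

**Property 1.** Every hierarchical rule satisfies P1′, P2, P3, LI and RT.

**Proof.** The rule uses only the order of the values in the states where the acts differ, which gives P2 and LI. Dominance on the first block of difference gives strict preference. So the null events are those that meet no block, and P3 holds.

For a pessimistic block K, put $F_y=[f>y]\cap K$ and scan upwards the values y taken by the acts under discussion. For an optimistic block, put $F_y=[f\ge y]\cap K$ and scan downwards. Define $G_y,H_y$ likewise for g, h. By (i), A ≻ B means that $F_y\succ G_y$ at the first y where these sets differ. This is a lexicographic product of strict partial orders, hence a strict partial order. It remains one when a veto is imposed. Strict dominance is also a strict partial order. The lexicographic product over the blocks therefore satisfies P1′.

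For RT, by duality we may assume h ⊒ f∧g. Let f > g be decided in K. If h differs from f and g on an earlier block, then h > g by dominance on the first such block. Otherwise it suffices to obtain f > h or h > g within K.

If f ⊒ g on K, then h ⊒ g on K, so either h = g on K or h > g. This covers neutral blocks.

Suppose K is non-neutral and has no veto. Let x be the first level with $F_x\ne G_x$. If $H_y\ne G_y$ at an earlier level, then $H_y\supsetneq G_y$ at the first such level, and h > g. Otherwise note that $H_x\supseteq F_x\cap G_x$. Removing $F_x\cap G_x$ from the three sets and applying (iii) gives $F_x\succ H_x$ or $H_x\succ G_x$.

Finally let K = {s,t}, with a veto for s. Dominance has been treated, so assume f(s) > g(s) and f(t) < g(t). The rule without veto gives h > g or f > h. In the first case the veto is respected, since h(s) ≥ g(s). In the second it is respected too: otherwise h(s) > f(s) and h(t) ≥ f(t), which contradicts f > h. □

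## 4 FROM AXIOMS ON ACTS TO A HIERARCHICAL RULE

Assume now P1′, P2, P3, P5″, LI and RT.

### 4.1 FIRST CONSEQUENCES OF THE AXIOMS

**Property 2.** The preference on X is a complete preorder. Replacing a consequence by an indifferent one, or changing an act in a null state, affects no comparison.

**Proof.** Let x > z and let y be arbitrary. If z > y, then x > y. Otherwise RT gives x > y or y > z. So X is completely preordered, and LI allows indifferent consequences to be exchanged.

Let f′ differ from f only in one null state, so that f′ ∼ f. For every g, the act f′ meets the condition of RT relative to f and g. Hence f > g implies f′ > g, and g > f implies g > f′. The converses follow by symmetry. □

We therefore treat X as a chain and delete the null states. Some state remains, by P5″. Five fixed levels are denoted 0 < 1 < 2 < 3 < 4.

Put σ(g→f) = 1, 0 or −1 according as f > g, f ∼ g or g > f. By P2 and LI, this sign depends only on which states move and on the order of their initial and final levels. We write, for example, σ[A: 0→1, B: 2→0] when the states of A rise from 0 to 1, those of B fall from 2 to 0, and no others move.

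**Property 3.**

- (D) If f ⊒ g and f ≠ g, then f > g.
- (M) If f′ ⊒ f and g ⊒ g′, then σ(g′→f′) ≥ σ(g→f).
- (T) Let ε ∈ {0,1}, and let h lie between g and f in every state. If σ(g→h) ≥ ε and σ(h→f) ≥ ε, then σ(g→f) ≥ ε.

**Proof.** For (D), raise one state at a time and use P2, P3 and P1′. By (D) and transitivity, f > g implies f′ > g′, and g′ > f′ implies g > f. This is (M). Statement (T) follows from P1′ if ε = 1, and from RT if ε = 0. □

### 4.2 GETTING THE BLOCKS AND THEIR ATTITUDES

For distinct states s and t, put

$$a(s,t)=\sigma[s:0\to1,\ t:2\to1].$$

This weighs a gain in s against a loss in t at higher levels. We have

$$\sigma[s:0\to1,\ t:3\to2]=a(s,t),\qquad \sigma[s:1\to2,\ t:1\to0]=-a(t,s).\tag{1}$$

Indeed, by (M) the first sign lies between σ[s: 0→1, t: 3→1] and σ[s: 0→2, t: 3→2], and both equal a(s,t). The second identity is obtained by reversing the move.

**Property 4.** Let s, t, u be distinct. If a(s,t) ≥ 0 and a(t,u) ≥ 0, then a(s,u) ≥ 0, strictly so if either inequality is strict. The same holds with all inequalities reversed.

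**Proof.** Take an act k with values 0, 1, 2 in s, t, u. Let $k_s,k_t,k_u$ be obtained by raising the indicated state by one level. Any two of these acts have minimum k, so by RT the three are completely preordered. By (1), the comparisons of $k_s$ with $k_t$, of $k_t$ with $k_u$, and of $k_s$ with $k_u$ have signs a(s,t), a(t,u) and a(s,u). □

Write s ≫ t if a(s,t) = 1 and a(t,s) = −1.

**Property 5.** There is a unique ordered partition $K_1,\dots,K_r$ such that s ≫ t iff the block of s precedes that of t. On a block with at least three states, a is constant.

**Proof.** The relation ≫ is asymmetric. For the first claim it suffices to show that if s ≫ t and u is a third state with not u ≫ t, then s ≫ u. There are two cases, and each uses Property 4 twice.

- Suppose a(u,t) ≤ 0. Then a(t,s) = −1 gives a(u,s) = −1. Also a(s,u) = 1, since otherwise a(s,t) ≤ 0.
- Suppose a(t,u) ≥ 0. Then a(s,t) = 1 gives a(s,u) = 1. Also a(u,s) = −1, since otherwise a(t,s) ≥ 0.

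Now let K be a block with at least three states. Within K, a(s,t) = 1 implies a(t,s) ≥ 0. Suppose a(s,t) = 1, and let u be a third state of K. If a(u,t) ≤ 0, then a(s,u) = 1 as above. If a(u,t) = 1, then a(t,u) ≥ 0, and again a(s,u) = 1. So if a(s,·) takes the value 1 once on K, it is identically 1 there.

In that case, for distinct t′, u′ ∈ K∖{s}, we have a(t′,s) ≥ 0 and a(s,u′) = 1, whence a(t′,u′) = 1. Thus a(t′,·) is identically 1 too, and a = 1 on K. The same argument applies to −a. If neither 1 nor −1 occurs, then a = 0 on K. □

Call a block *neutral* if it is a singleton or a = 0 on it. Call any other block *pessimistic* if a = 1 on it, and *optimistic* if a = −1 on it. Only two-state blocks remain. Up to naming, they have (a(s,t), a(t,s)) = (1,0) or (0,−1). We call these pessimistic and optimistic respectively, *with a veto for s*.

Duality replaces a(s,t) by −a(t,s). It preserves blocks and vetoes and exchanges the two non-neutral attitudes.

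The next property passes from two-state comparisons to arbitrary acts. A state t is *losing* in g→f if f(t) < g(t).

**Property 6.** Let ε ∈ {0,1} and f(s) > g(s). Suppose that every losing state t satisfies a(s,t) ≥ ε, and also satisfies f(t) > g(s) or a(t,s) ≤ −ε. Then σ(g→f) ≥ ε.

**Proof.** Let C consist of the losing states with f(t) > g(s), and D of the other losing states. Put x = g(s). Among the values of f and g, let y be the next above x, b the lowest and c the highest. By (M),

$$\sigma(g\to f)\ \ge\ \sigma[s:x\to y,\ C:c\to y,\ D:c\to b]\ \ge\ \sigma[s:1\to3,\ C:4\to3,\ D:4\to0].$$

In the second inequality the patterns coincide if b < x and y < c. If b = x or y = c, the losses in the middle term are only shorter, and (M) applies after relabelling.

We prove by induction on |C∪D| that the last sign is at least ε. The empty case is (D). Otherwise choose t ∈ C∪D and split the move into two steps. First s goes from 1 to 2 while t makes its whole move. Then s goes from 2 to 3 while the other states move. The second step has the pattern of the induction hypothesis.

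If t ∈ C, the first step has sign a(s,t) ≥ ε by (1). If t ∈ D, it has the pattern of [s: 1→3, t: 4→0]. This splits into [s: 1→2, t: 4→2] and [s: 2→3, t: 2→0], whose signs a(s,t) and −a(t,s) are at least ε. In both cases (T) completes the induction. □

### 4.3 GETTING THE LIKELIHOOD RELATIONS

Let $j_F$ be the act equal to j on F and to 0 elsewhere. In a pessimistic block K without veto, define

$$F\succ G\iff 1_F>2_G\qquad(F,G\subseteq K).$$

Thus a bet on F must beat a bet on G even when the latter has the better prize. In a pessimistic block {s,t} with a veto for s, let ≻ be strict inclusion, with {s} ≻ {t} added if $1_{\{s\}}>2_{\{t\}}$. Optimistic blocks are treated by duality.

**Property 7.** Suppose the first block K on which f and g differ is pessimistic, with front (A,B). If s has a veto in K, assume (A,B) = ({s},{t}). Then A ≻ B implies f > g.

**Proof.** We have $1_A>2_B$, so A ≠ ∅ by (D). Choose s ∈ A. Then a(s,t) = 1 for all other t ∈ K.

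Let C consist of the losing states of K∖B, and D of the losing states of later blocks. On C, the act f lies strictly above the level of the front. The reduction used for Property 6 gives

$$\sigma(g\to f)\ge\sigma[A:1\to3,\ B:4\to1,\ C:4\to3,\ D:4\to0].$$

Split this move into [A: 1→2, B: 4→1] and [A: 2→3, C: 4→3, D: 4→0]. The first has sign 1 because $1_A>2_B$. The second has sign 1 by Property 6. Now apply (T). □

**Property 8.** The relation ≻ is a likelihood relation.

**Proof.** With a veto, ≻ is one of the examples of Section 2. Suppose there is none. Irreflexivity and (ii) follow from (D). If F ≻ G ≻ H, then $1_F>2_G\sqsupseteq1_G>2_H$, so F ≻ H.

The move from $2_G$ to $1_F$ is [F∖G: 0→1, G∖F: 2→0, F∩G: 2→1]. Hence F ≻ G implies F∖G ≻ G∖F by (M). The converse follows from Property 7, since for F ≠ G the front of $(1_F,2_G)$ is (F∖G, G∖F). This proves (i).

If A ≻ B with A, B disjoint, then $1_A>3_B$ by LI. The minimum of these two acts is 0. So RT gives $1_A>2_C$ or $2_C>3_B$, that is, A ≻ C or C ≻ B. □

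**Theorem 1.** Let S be finite, and let ≥ satisfy P1′, P2, P3, P5″, LI and RT. Then X is completely preordered, and there is a scheme whose hierarchical rule agrees with ≥ on every pair that is not tied. The ordered blocks, the attitudes and the vetoes are unique, and there is a greatest choice of the likelihood relations. Conversely, every hierarchical rule satisfies P1′, P2, P3, LI and RT.

**Proof.** The converse is Property 1. Take the scheme just constructed, and let K be the first block on which f and g differ. States of later blocks always meet the conditions of Property 6 relative to any s ∈ K.

If f ⊒ g on K, Property 6 with ε = 1 gives f > g, as the rule requires. The case g ⊒ f on K is symmetric. So assume that each act is better somewhere in K.

*K is neutral.* Property 6 with ε = 0 applies in both directions, so f ∼ g.

*K is pessimistic without veto.* Property 7 gives f > g if A ≻ B, and g > f if B ≻ A. Otherwise the pair is tied.

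*K = {s,t} is pessimistic with a veto for s.* Name the acts so that f(s) > g(s) and f(t) < g(t). Since a(s,t) = 1 and a(t,s) = 0, Property 6 gives f ≥ g. There are three subcases.

- If g(s) < f(t), Property 6 with ε = 1 gives f > g.
- If g(s) > f(t), apply it with ε = 0 to the reverse move, in which t gains. This gives g ≥ f, so f ∼ g.
- If g(s) = f(t), the front is ({s},{t}). Either the pair is tied or Property 7 gives f > g.

These are the verdicts of the rule. Optimistic blocks follow by duality.

Consider any other scheme with the stated property. Pairs that differ in a single state are never tied, so its blocks cover exactly the non-null states. The pairs defining a are never tied either. Evaluating its rule on them gives s ≫ t precisely when the block of s comes earlier, and gives within each block the values of a listed after Property 5. So its blocks, attitudes and vetoes are ours.

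If its likelihood relation ranks A above a disjoint B in a pessimistic block without veto, its rule gives $1_A>2_B$, so A ≻ B. The same holds for {s} and {t} when s has a veto. By (i) and duality, our likelihood relations are the greatest. □

**Corollary 1.** Under the assumptions of Theorem 1, if f(s) and g(t) are never indifferent for s ≠ t, then the blocks, attitudes and vetoes alone decide between f and g.

If P1 also holds, there are no vetoes, all neutral blocks are singletons, and each greatest likelihood relation is the strict part of a qualitative probability. When these relations are linear orders, ≥ is exactly the hierarchical rule.

**Proof.** Under the first condition, one side of any front is empty. Now assume P1. If a(s,t) = 0, then (1) gives (1,1) ∼ (0,3) ∼ (1,2) on the states s, t, contrary to (D). So a never vanishes. Moreover, the proof of (iii) now works without disjointness, so ≻ is a strict weak order. If it is linear in each block, no pair is tied. □

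Neither P5″ nor RT can be dropped from Theorem 1.

**Example (four levels do not suffice).** Let S = {s,t} and X = {0,1,2,3}, with utilities u = 0, 2, 3, 5. Rank acts by 4u(f(s)) + u(f(t)). Then P1, P2, P3 and RT hold. A gain in s strictly outweighs any loss in t, with the single exception [s: 1→2, t: 3→0]. That pattern uses all four levels and has only one realization, so LI holds. Since s ≫ t, the only candidate scheme is ({s},{t}). It has no ties, and it ranks the exceptional pair wrongly.

**Example (RT is needed).** On two states and five levels, let f > g mean that the sorted values of f strictly dominate those of g, and let f ≥ g mean not g > f. All axioms except RT hold. Since a = 0, the only candidate is one neutral block. Yet (3,1) > (0,2).

## 5 LINK WITH THE NECESSITY RULE

The 1997 theorem assumes P1′, P2, P3, P4, three strictly ranked consequences, L, U and RM. As in its Property 6.14, we take X to be completely preordered; that property derives this whenever two states are non-null. Write A > B when a bet on A is preferred to the same bet on B. Given P2 and P4, the last three axioms read as follows.

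- **L.** f > g iff [f > g] > [g > f].
- **U.** If f ≥ g given an event and f ∼ g given its complement, then f ≥ g.
- **RM.** For Q, C ⊆ T, if Q > T∖Q, then T∖C > C or Q∩C > C∖Q.

**Property 9.** Under these assumptions, formula L defines a relation satisfying P1′, P2, P3, LI and RT over any chain of consequences containing X.

**Proof.** Completeness, P2, P3 and LI are immediate from the formula. Any three acts can be relabelled, state by state, with three levels and without changing their comparisons. So > remains transitive.

We first show that the event ordering is monotone:

(∗) If A > B, A′ ⊇ A, B′ ⊆ B and A∩B = A′∩B′ = ∅, then A′ > B′.

The event A is not null, since otherwise U would give B ≥ A. Hence A′∪(B∖B′) is not null, and it is strictly more likely than ∅ by P3. Consider these acts.

| | A | A′∖(A∪B) | A′∩B | B∖(A′∪B′) | B′ | elsewhere |
|---|---|---|---|---|---|---|
| f | 2 | 1 | 2 | 1 | 0 | 0 |
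| h | 1 | 0 | 0 | 0 | 0 | 0 |
| g | 0 | 0 | 1 | 1 | 1 | 0 |

By L, f > h > g. So f > g, which is (∗).

Now take any f > g, and put A = [f > g] and B = [g > f]. For every event E, (∗) gives A∪E > B∖E. Apply RM with T = A∪B∪E, Q = A∪E and C = B∪E:

$$A\setminus E>B\cup E\quad\text{or}\quad E>B\setminus E.\tag{2}$$

If h ⊒ f∧g, take E = [h > g]. Then [f > h] ⊇ A∖E, [h > f] ⊆ B∪E and [g > h] ⊆ B∖E.

If f∨g ⊒ h, take E = [f > h]. Then [h > g] ⊇ A∖E, [g > h] ⊆ B∪E and [h > f] ⊆ B∖E.

In either case, (2) and (∗) give f > h or h > g. □

**Corollary 2.** A relation satisfying the assumptions of Theorem 1 obeys L iff all its blocks are neutral. It is then the necessity rule.

**Proof.** Under L, the two moves in (1) have the same sign, so a(s,t) = −a(t,s). This forces a = 0 within each block. Conversely, if all blocks are neutral there are no ties, and the rule is the necessity rule of Section 2, which obeys L. □

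The 1997 theorem follows: enlarge X to five levels if necessary, and apply Property 9 and Corollary 2. Every scheme with a non-neutral block gives a preference that is covered by Theorem 1 and violates L.

## 6 THE TREATMENT OF TIED PAIRS

### 6.1 LAYERED RULES

A natural way to break a tie is to move on to the next level. For a single probability this is the familiar lexicographic comparison of distributions (see, e.g., Cho, 2016).

**Definition.** A *layer* is a nonempty finite list of probability measures on S, labelled pessimistic or optimistic. To compare f and g, it considers those values x of f or g at which some measure in the list distinguishes [f > x] from [g > x]. It selects the lowest such x if pessimistic, and the highest if optimistic. The first measure that distinguishes the two events at x decides, in favour of the larger probability. If there is no such x, the layer is silent.

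A *layered rule* consults a nonempty finite sequence of layers in order. The acts are indifferent if all layers are silent.

Even P1 does not force ties to be broken in this way.

**Example.** Take six states, named by their weights 10, 11, 100, 101, 1000, 1001. Start from the pessimistic layer consisting of the corresponding probability. For x < y < z, consider two acts.

| | x on | y on | z on |
|---|---|---|---|
| f | 10, 101 | 100, 1001 | 11, 1000 |
| g | 11, 100 | 101, 1000 | 10, 1001 |

They have the same distribution. No other act has it, because the table lists all events of weight 111 or 1011. So {f,g} is an indifference class.

For all x < y < z, split this class by declaring f > g. This preserves P1 and LI. It preserves P2 because f and g differ in every state. It preserves P3, the ordering of events and the scheme. We could equally have declared g > f. So the scheme and the ordering of events do not determine the preference on tied pairs.

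The modified relation is not layered. Under a layered rule, equally likely events have the same probability for every listed measure, which would give f ∼ g.

### 6.2 GETTING THE LAYERS

The usual strengthening of P2 for finite state spaces removes this freedom.

**Axiom FC (finite cancellation).** Suppose that, in every state s, the list $f_1(s),\dots,f_k(s)$ is a rearrangement of $g_1(s),\dots,g_k(s)$. If $f_i\ge g_i$ for all i, then no $f_i>g_i$.

For a complete relation, FC implies P1 and P2. We use three published results.

- **(a)** For finite Y, a complete relation on $Y^S$ satisfying FC is represented by $\sum_s u_s(f(s))$ for some real functions $u_s$ on Y (Scott, 1964; Fishburn, 1970, Theorem 4.1).
- **(b)** Give the group Aut(ℚ,<) the topology of pointwise convergence on the discrete set ℚ. Every continuous action of this group on a nonempty compact Hausdorff space has a fixed point (Pestov, 1998).
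- **(c)** A complete preorder on $\mathbb R^S$ compatible with addition and positive scaling is lexicographic with respect to a list of independent linear forms (Hausner and Wendel, 1952).

The second step below, which sorts Archimedean classes by direction, resembles arguments for ordered groups (see, e.g., Kazmi, 2023). The third uses a standard device of lexicographic probability (Blume, Brandenburger and Dekel, 1991).

**Theorem 2.** Let S be finite, and suppose that ≥ ranks infinitely many consequences in a strict chain. Then ≥ is complete and satisfies FC, P3 and LI iff it is a layered rule.

**Proof.** Fix finitely many levels. A layered rule compares acts with these values lexicographically, by linear functions of the indicators of the events [f > x]. Levels unused by the two acts only repeat a comparison or add a trivial one. This gives completeness and FC. Axiom LI is clear. An event is null iff all listed measures vanish on it, and P3 follows.

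Conversely, assume the axioms. Every finite chain embeds in X, so by LI we may transfer the relation to $\mathbb Q^S$.

*Step 1: an invariant linear extension.* Let W be the real vector space spanned by the functions vI from ℚ to $\mathbb R^S$, where vI equals v on the bounded rational interval I = [b,c) and is zero elsewhere. It contains

$$w_{f,g}(x)=\mathbf 1_{[f>x]}-\mathbf 1_{[g>x]},$$

where **1** denotes an indicator vector. Let Ω be the set of complete preorders on W that are compatible with addition and positive scaling and give each $w_{f,g}$ the sign σ(g→f). Identifying a preorder with its sign function makes Ω a closed subset of $\{-1,0,1\}^W$.

Any finitely many of the conditions defining Ω involve only a finite set Y of levels and breakpoints. Take functions $u_s$ on Y as in (a). The sign of the linear form

$$v[b,c)\mapsto\sum_s v(s)\,(u_s(c)-u_s(b))$$

meets these conditions. By compactness, Ω is nonempty.

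By LI, Aut(ℚ,<) acts on Ω. The action is continuous because each element of W has finitely many breakpoints. By (b), Ω contains an invariant preorder, which we fix.

*Step 2: the layers.* The sign of vI does not depend on I. By (c), it is the sign of the first nonzero number among $q_1(v),\dots,q_m(v)$, for independent linear forms $q_i$. Here m ≥ 1, since the preference is nontrivial. Choose vectors $v_i$ with $q_j(v_i)=\delta_{ij}$.

For positive w and w′, write w ▷ w′ if w > λw′ for all λ > 0. This relation is a strict partial order, and $v_iI\rhd v_jI$ for i < j. Write I < J when I lies entirely below J. For each i and j,

$$\text{either } v_iI\rhd v_jJ\text{ for all }I<J,\quad\text{or } v_jJ\rhd v_iI\text{ for all }I<J.\tag{3}$$

To see this, note that all pairs I < J separated by a gap are equivalent under Aut(ℚ,<). Suppose $v_iI\ge v_jJ$ for these pairs. Given any I < J, cut I into n+1 intervals. The first n are separated from J, so $v_iI>n\,v_jJ$ for every n. In the opposite case, cut J instead.

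Call i pessimistic if $v_iI\rhd v_iJ$ for I < J, and optimistic otherwise. Say that i and i+1 have a *low link* if $v_{i+1}I\rhd v_iJ$ for I < J, and a *high link* if $v_{i+1}J\rhd v_iI$ for I < J. A low link gives

$$v_iI\rhd v_{i+1}I\rhd v_iJ\rhd v_{i+1}J,$$

so both indices are pessimistic. Likewise a high link makes both optimistic. Divide 1,…,m into maximal runs of linked indices. Each run has a single attitude.

Within a pessimistic run, $v_jI\rhd v_iJ$ for all i, j and all I < J. For j ≤ i this follows from $v_jI\ge v_iI\rhd v_iJ$. For j > i, chain the low links along increasing intervals and apply (3). In an optimistic run the higher interval prevails in the same way. If i and i+1 have no link, (3) gives $v_iI\rhd v_{i+1}J$ whenever I and J are equal or disjoint. So each run prevails over all later ones.

Let I range over the intervals between consecutive values of f and g, and let $x_I$ be the left endpoint of I. Up to a term indifferent to zero,

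$$w_{f,g}=\sum_{i,I}q_i\big(w_{f,g}(x_I)\big)\,v_iI.$$

We have shown that ▷ orders the $v_iI$ linearly: first by run, then by interval in the direction of the run, then by index. The sign of $w_{f,g}$ is that of the first nonzero coefficient in this order. This is the layered rule whose layers are the runs, with the forms $q_i$ in place of probabilities.

*Step 3: probabilities.* Adding earlier forms to $q_i$ does not change the rule, since they vanish at any level at which $q_i$ is consulted. Suppose $q_1,\dots,q_{i-1}$ have been made nonnegative. In a state where they all vanish, $q_i$ is nonnegative, because by P3 raising one state is never a strict loss. So adding a large multiple of their sum makes $q_i$ nonnegative in every state. It stays nonzero by independence, and can be normalized. □

## 7 CONCLUSION

The lack of caution and the exclusion of general probabilities found in 1997 come from the lifting axiom. Level invariance allows both caution and probability, still without any common scale for uncertainty and preference.

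**Example.** In Savage's omelette problem, as ranked by Dubois, Fargier and Prade, the levels in the states (fresh, rotten) are (6,1) for adding the egg directly, (5,3) for using a cup, and (2,4) for discarding the egg. Under the necessity rule, the cup is never the unique best act. If the two states form a pessimistic block without veto, the three acts are strictly ranked and the cup comes first.

This gives a positive answer to their question, and Theorem 1 also marks its limit. Under its axioms, the likelihood relation inside a block matters only when the extreme consequences of the two acts coincide. In the example, believing the egg more likely to be fresh changes nothing as long as the block and its attitude stay the same and no veto is given.

Two problems remain: to describe all admissible ways of breaking ties without FC, and to classify level-invariant preferences without RT, a class that includes stochastic dominance.

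## References

- Blume, L., Brandenburger, A., Dekel, E. (1991). Lexicographic probabilities and choice under uncertainty. *Econometrica* 59.
- Bouyssou, D., Pirlot, M. (2008). On some ordinal models for decision making under uncertainty. *Annals of Operations Research* 163.
- Cho, W. J. (2016). Incentive properties for ordinal mechanisms. *Games and Economic Behavior* 95.
- d'Aspremont, C., Gevers, L. (1977). Equity and the informational basis of collective choice. *Review of Economic Studies* 44.
- Dubois, D., Fargier, H., Perny, P. (2003). Qualitative decision theory with preference relations and comparative uncertainty: an axiomatic approach. *Artificial Intelligence* 148.
- Dubois, D., Fargier, H., Prade, H. (1996). Refinements of the maximin approach to decision-making in a fuzzy environment. *Fuzzy Sets and Systems* 81.
- Dubois, D., Fargier, H., Prade, H. (1997). Decision-making under ordinal preferences and comparative uncertainty. *Proc. UAI*. arXiv:1302.1537.
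- Dubois, D., Fargier, H., Prade, H., Perny, P. (2002). Qualitative decision theory: from Savage's axioms to nonmonotonic reasoning. *Journal of the ACM* 49.
- Fargier, H., Perny, P. (1999). Qualitative models for decision under uncertainty without the commensurability assumption. *Proc. UAI*. arXiv:1301.6694.
- Fishburn, P. C. (1970). *Utility Theory for Decision Making*. Wiley.
- Fishburn, P. C. (1975). Axioms for lexicographic preferences. *Review of Economic Studies* 42.
- Fortemps, P., Pirlot, M. (2004). Conjoint axiomatization of Min, DiscriMin and LexiMin. *Fuzzy Sets and Systems* 148.
- Hausner, M., Wendel, J. G. (1952). Ordered vector spaces. *Proc. AMS* 3.
- Kazmi, W. (2023). Space of orders with finite Cantor-Bendixson rank. arXiv:2305.07200.
- Maskin, E. (1979). Decision-making under ignorance with implications for social choice. *Theory and Decision* 11.
- Pestov, V. (1998). On free actions, minimal flows, and a problem by Ellis. *Trans. AMS* 350.
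- Savage, L. J. (1972). *The Foundations of Statistics*, 2nd ed. Dover.
- Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology* 1.
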